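\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\defect}{def}

\title{The Sample Threshold for Identifiability in\\ Sparse Matrix Tri-Factorisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix tri-factorisation explains an $n\times m$ relation matrix as $ASB^T$, where a $k\times k$ matrix $S$ of rank $d$ couples two sets of latent components. Mu (2026) gave a local recovery guarantee for random factors $A$ and $B$ with $s$ nonzero entries per row. It requires an incoherent $S$, sparsity $s\lesssim k^{1/4}$ and sample sizes $n,m\gtrsim k^2\log k$. We determine the sharp threshold for global identifiability. For continuous coefficients and every $s<d$, it is
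\[
\max\left\{\frac{k(d-1)}{d-s},\ \frac{k\log k}{s}\right\}.
\]
This holds for every invertible $S$ and almost every $S$ of lower rank, without incoherence. The same threshold governs complete and overcomplete dictionary learning, where it proves the fixed-sparsity form of a prediction from statistical physics. We also strengthen the algorithmic guarantee in its original setting. A projected alternating minimisation converges geometrically from $O(k\log k)$ samples, allows sparsity up to the restricted isometry limit, and tolerates a larger initial error.
\end{abstract}

\section{Introduction}

Relational data record how each of $n$ objects is associated with each of $m$ others. Matrix factorisation describes such data through a small number of latent components. A two-factor model uses one set of components. The tri-factorisation model $R=ASB^T$ gives the rows and the columns $k$ components each, and stores their interactions in $S$. These components can be interpreted only if the data determine them, and the usual way to make this possible is to require sparse rows in $A$ and $B$.

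\citet{Mu26} began the recovery theory of this model by reducing it to two dictionary learning problems. The main theorem of that paper, titled Auxiliary Recovery Guarantees, states that alternating minimisation converges to the true factors from an initial error of order $s^{-3/2}$. It assumes that $S$ is incoherent, its conditions force $s\lesssim k^{1/4}$, and its probability bound is informative only when $n,m\gtrsim k^2\log k$. Being local, it does not exclude a different sparse factorisation far from the true one.

In this work, we ask how many observations are needed for the factors to be unique. To our knowledge, the answer was not known even for two factors. We contribute the following.
\begin{itemize}
\item A sharp threshold for global identifiability (Theorem~\ref{thm:threshold}), with matching upper and lower bounds including the leading constant. It covers every rank $d\le k$ and every sparsity level $s<d$. No larger sparsity level is identifiable.
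\item A recovery guarantee whose hypotheses are implied by those of \citet{Mu26} (Theorem~\ref{thm:recovery}). The sample size falls from $k^2\log k$ to $k\log k$, the restriction $s\lesssim k^{1/4}$ is removed, and the admissible initial error grows to order $1/s$.
\item Two tools for sparse factorisation: a linear-algebraic criterion that excludes competing factorisations with arbitrary supports (Lemma~\ref{lem:criterion}), and a thinning argument that computes the rank of the linearised problem at the parameter-counting bound (Lemma~\ref{lem:defect}).
\end{itemize}

\section{Background and Related Work}

We describe earlier results for the two-factor model $Y=XD$, which has $n$ samples, $k$ atoms in dimension $d$, and $s$ atoms per sample.

\subsection{Identifiability under Sparsity}

The uniqueness theorems of \citet{Aha06} and \citet{Hil15} allow overcomplete dictionaries but use at least $\binom{k}{s}$ samples. For $d=k$, \citet{Spi12} showed that $O(k\log k)$ samples with Bernoulli supports determine the sparsest factorisation. \citet{Coh19} gave a deterministic condition for $d=k$ involving $O(k^3/(k-s)^2)$ well-spread samples. For criteria based on the $l_1$-norm and matrix volume, $O(k\log k)$ samples suffice when $d=k$ \citep{Hu23}, and $O((k^2/d)\log(k^2/d))$ suffice when $d<k$ \citep{Sun25}.

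Counting parameters suggests that about $kd/(d-s)$ samples are necessary. Using the non-rigorous replica method, \citet{Krz13} and \citet{Sak13} predicted that this number also suffices for Bayes-optimal recovery. Their model has Bernoulli supports, with $s$, $d$ and $k$ proportional.

\subsection{Recovery by Alternating Minimisation}

\citet{Aga16} proved local convergence from roughly $k^2$ samples for $s\lesssim d^{1/6}$, and the analysis of \citet{Mu26} builds on theirs. \citet{Aro15}, \citet{Cha17} and \citet{Ram19} reach sparsity near $\sqrt d$, using fresh samples in every iteration. \citet{Rue23} allow nearly linear sparsity and a much larger initial error, with fresh samples whose number grows with the target accuracy. \citet{Lia22} obtain convergence to the exact solution at linear sparsity for orthogonal dictionaries. Our guarantee combines overcomplete dictionaries, nearly linear sparsity and convergence to the exact solution from one batch of $O(k\log k)$ samples.

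\subsection{Rigidity Theory}

\citet{Sit14} introduced rigidity into dictionary learning. They studied local uniqueness for prescribed supports, where the count $n(d-s)=k(d-1)$ appears, and asked how many samples are needed when the supports are not given.

Our proofs adapt several ideas from this area. Comparing tangent spaces at generic points is the method of \citet{Con05} and \citet{Gor19}, and of \citet{Chi12} for tensors. Redundant rigidity goes back to \citet{Hen92}. Establishing approximate rigidity by rank increments and completing it by expansion follows \citet{Lew23}. Specialising a configuration along a colouring is related to the rigid partitions of \citet{Kri23}. \citet{Ham24} use rigidity in a similar spirit to study tensor completion.

\section{Problem Description}

\subsection{Notations}

Vectors are row vectors, $X_i$ is the $i$-th row of a matrix $X$, and $e_j$ is a coordinate vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $X^\dagger$ for the pseudo-inverse. The line spanned by $v$ is $\langle v\rangle$, and $[k]=\{1,\dots,k\}$. Logarithms are natural.

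A \emph{monomial} matrix is a permutation matrix times an invertible diagonal matrix. A family of real numbers is \emph{generic} if it is algebraically independent over $\mathbb Q$. The restricted isometry constant $\delta_t(U)$ is the least $\delta$ such that $\big|\|zU\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for all $z$ with at most $t$ nonzero entries.

\subsection{Matrix Tri-Factorisation and Identifiability}

We observe $R=ASB^T$, where $A\in\R^{n\times k}$, $B\in\R^{m\times k}$, and $S\in\R^{k\times k}$ is a fixed matrix of rank $d$. Each row of $A$ has $s_A$ nonzero entries, and each row of $B$ has $s_B$. We assume $k\ge2$.

\begin{definition}[Identifiability]
The triple $(A,S,B)$ is \emph{identifiable} if the following holds. Whenever $R=A'S'B'^T$ with factors of the same sizes, and the rows of $A'$ and $B'$ have at most $s_A$ and $s_B$ nonzero entries, there are monomial matrices $P,Q$ with
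\[
A'=AP,\qquad B'=BQ,\qquad S'=P^{-1}SQ^{-T}.
\]
\end{definition}

The competing factorisation may have any supports and magnitudes, and $S'$ may have any rank. For $1\le s<d$, we define
\begin{equation}\label{eq:nstar}
q=\frac{d-s}{d-1},\qquad n^*(s)=\max\left\{\frac kq,\ \frac{k\log k}{s}\right\}.
\end{equation}
We will use $1/s\le q\le1$, where the first inequality is equivalent to $(s-1)(d-1-s)\ge0$.

\section{A Rigidity Strategy for Sparsity Analysis}

\subsection{Relation Generative Model}

Both theorems use Assumption~\ref{as:support}. The threshold theorem adds Assumption~\ref{as:generic}, and the recovery theorem adds Assumptions~\ref{as:bounded} and~\ref{as:rip}.

\begin{assumption}[Random Supports]\label{as:support}
The row supports of $A$ are independent and uniform among the $s_A$-subsets of $[k]$. The same holds for $B$ with $s_B$.
\end{assumption}

\begin{assumption}[Generic Factors]\label{as:generic}
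Given its supports, each of $A$ and $B$ has nonzero entries with a joint density. Moreover, $S=DCF^T$, where $C\in\R^{d\times d}$ is invertible and each of $D,F\in\R^{k\times d}$ has generic entries.
\end{assumption}

\begin{assumption}[Bounded Factors]\label{as:bounded}
The matrices $A$ and $B$ are independent. Their nonzero values are independent of one another and of the supports, and have mean zero. Those of $A$ have variance $\sigma_A^2$ and magnitude in $[a_{\min},a_{\max}]$. Those of $B$ have variance $\sigma_B^2$ and magnitude in $[b_{\min},b_{\max}]$. All rows and columns of $S$ have norm in $[l_s,u_s]$. The three lower bounds are positive.
\end{assumption}

\begin{assumption}[Restricted Isometry]\label{as:rip}
We have $s_A,s_B\le k/20$. After their rows are normalised, $S$ satisfies $\delta_{2s_A}\le0.1$ and $S^T$ satisfies $\delta_{2s_B}\le0.1$.
\end{assumption}

\paragraph{Remarks:}
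Every invertible $S$ satisfies Assumption~\ref{as:generic}, since we may take any generic $D,F$ and set $C=D^{-1}SF^{-T}$. For $d<k$, the assumption excludes a null set of column and row spaces. It places no bound on coherence or conditioning, and it allows non-negative coefficients. Assumptions~\ref{as:support} and~\ref{as:bounded} form the model of \citet{Mu26}, and Assumption~\ref{as:rip} weakens the incoherence and sparsity conditions used there.

\subsection{Auxiliary Problem Construction}

Following \citet{Mu26}, we treat the two sides of $R$ separately. Under Assumption~\ref{as:generic} we have $R=(AD)C(BF)^T$, so each side is a problem $Y=XD$ with $X\in\R^{n\times k}$ and $D\in\R^{k\times d}$. The rows $D_j$ are the \emph{atoms}. Let each support $E_i=\supp X_i$ have size $s$, where $1\le s<d\le k$, and put
\[
V(E)=\operatorname{span}\{D_j:j\in E\},\qquad V_i=V(E_i),\qquad I_j=\{i:j\in E_i\}.
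\]
The pair $(X,D)$ is \emph{generic} if the nonzero entries of $X$ and the entries of $D$ together form a generic family. Any $d$ atoms are then linearly independent.

\begin{definition}[Flexes and Rigidity]
The space of \emph{flexes} is
\[
K=\{M\in\R^{k\times d}: X_iM\in V_i\text{ for all }i\}.
\]
A flex is \emph{trivial} if $M_j\in\langle D_j\rangle$ for all $j$. The \emph{defect} is $\defect=\dim K-k$. The pair is \emph{rigid} if $\defect=0$, and \emph{redundantly rigid} if it is rigid after the deletion of any one row of $X$.
\end{definition}

A flex is a first-order change of the dictionary that can be compensated without changing the supports. Trivial flexes only rescale atoms.

\begin{definition}[Linked Atom]
Atom $j$ is \emph{linked} if the spaces $V_i^\perp$, $i\in I_j$, span $H_j=D_j^\perp$, and every endomorphism of $H_j$ that acts as a scalar on each of them is a multiple of the identity.
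\end{definition}

\section{Tri-factorisation Algorithmic Framework}

Algorithm~\ref{alg} modifies the procedure of \citet{Aga16} used by \citet{Mu26}. It estimates the supports once, and it projects each atom onto a small disc around its initial value. The projection keeps every atom accurate, so that progress can be measured in the Frobenius norm.

\begin{algorithm}[h]
\caption{Projected Alternating Minimisation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: data $Y$; sparsity $s$; dictionary $D^0$ with unit rows; radius $\rho$; iteration number $T$.
\State For each $i$, minimise $\|z\|_1$ subject to $\|Y_i-zD^0\|\le1.1\sqrt s\,\rho\|Y_i\|$. Let $\hat E_i$ index the $s$ entries of the minimiser that are largest in magnitude.
\State Set $\hat D=D^0$ and $\mathcal C_j=\{w:\langle w,D_j^0\rangle=1,\ \|w-D_j^0\|\le1.01\rho\}$.
\For{$t=1,\dots,T$}
\State For each $i$, let $\hat X_i$ minimise $\|Y_i-z\hat D\|$ subject to $\supp z\subseteq\hat E_i$.
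\State For each $j$, let $\hat D_j$ be the Euclidean projection of $(\hat X^\dagger Y)_j$ onto $\mathcal C_j$.
\EndFor
\State Return $\hat X$.
\end{algorithmic}
\end{algorithm}

We obtain $\hat A$ from the input $(R,s_A,\rho_A)$ and $\hat B$ from the input $(R^T,s_B,\rho_B)$, where
\begin{equation}\label{eq:rho}
\rho_A=\min\left\{\frac1{100\sqrt{s_A}},\ \frac{a_{\min}l_s}{15a_{\max}u_ss_A}\right\},\qquad
\rho_B=\min\left\{\frac1{100\sqrt{s_B}},\ \frac{b_{\min}l_s}{15b_{\max}u_ss_B}\right\}.
\end{equation}
We then set $\hat S=\hat A^\dagger R(\hat B^\dagger)^T$. The \emph{target dictionaries} of the two runs are $SB^T$ and $S^TA^T$ with normalised rows. Written in the singular vector bases of $R$, they are the auxiliary dictionaries of \citet{Mu26}.

\section{Properties of Problem Matrices}

This section states the properties on which the main results rest. They are proved in Appendix~\ref{app:properties}. Asymptotic notation refers to $k\to\infty$ with $\eps\in(0,1)$ fixed, and is uniform in all other parameters.

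\subsection{Generic Pairs}

The first property turns local information into global uniqueness.

\begin{lemma}[Uniqueness Criterion]\label{lem:criterion}
Let $(X,D)$ be generic and redundantly rigid. Suppose that $d=k$ or that every atom is linked. Then $X$ has full column rank. Moreover, if $XD=X'D'$ with factors of the same sizes and at most $s$ nonzero entries in each row of $X'$, then $X'=XP$ and $D'=P^{-1}D$ for a monomial $P$.
\end{lemma}

\subsection{Random Supports}

The next three properties verify this criterion at the threshold.

\begin{lemma}[Spans of Random Atoms]\label{lem:span}
Suppose any $d$ atoms are independent. Fix $J\subseteq[k]$ with $1\le|J|\le s$ and a subspace $W\supseteq V(J)$. Let $E$ be a uniform $s$-set containing $J$.
\begin{enumerate}
\item[(a)] $\E\dim\big((W+V(E))/V(E)\big)\ge q\dim\big(W/V(J)\big)$.
\item[(b)] If $|J|=1$, $d<k$ and $\dim W=w+1\ge2$, then
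$\Pr\big(W\subseteq V(E)\big)\le\frac sd\left(1-\frac w{d-1}\right)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Expected Defect]\label{lem:defect}
Let $(X,D)$ be generic, with $D$ fixed and with independent uniform supports of size $s$. If $n\ge(1+\eps)n^*(s)$ and $k$ is large enough in terms of $\eps$, then for some $c=c(\eps)>0$,
\[
\E\defect\le kd\exp\left(-c\max\left\{\sqrt s,\ (\log k)^{1/4}\right\}\right).
\]
\end{lemma}

\begin{lemma}[Rigidity at the Threshold]\label{lem:rigid}
In the setting of Lemma~\ref{lem:defect}, with probability $1-o(1)$ the pair is redundantly rigid and, if $d<k$, every atom is linked.
\end{lemma}

\subsection{Coefficient Matrices and Target Dictionaries}

The last property supplies the contraction in Algorithm~\ref{alg}. For suitable universal constants $c_1,c_2>0$, let
\begin{equation}\label{eq:p}
p=c_1k^2\left[\exp\left(-\frac{c_2\sigma_A^2n}{a_{\max}^2k}\right)+\exp\left(-\frac{c_2\sigma_B^2m}{b_{\max}^2k}\right)\right].
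\end{equation}

\begin{lemma}[Conditioning]\label{lem:cond}
Suppose Assumptions~\ref{as:support}, \ref{as:bounded} and~\ref{as:rip} hold. Put $s=s_A$, $\lambda=ns/k$, $G=SB^T$, $g_j=\|G_j\|$ and $D_j=G_j/g_j$. Let $\Pi_i$ be the orthogonal projection onto $V(\supp A_i)$. With probability at least $1-p$, the following hold.
\begin{enumerate}
\item[(a)] Any $2s$ or fewer rows of $D$ have singular values in $[0.939,1.06]$. Also, $\max g_j/\min g_j\le1.0101u_s/l_s$.
\item[(b)] The eigenvalues of $A^TA/(\sigma_A^2\lambda)$ lie in $[0.99,1.01]$. Each column of $A$ has at most $1.01\lambda$ nonzero entries.
\item[(c)] If $M_j\perp D_j$ for every $j$, then $\sum_i\|A_iM\Pi_i\|^2\le\frac14\sigma_A^2\lambda\|M\|_F^2$.
\end{enumerate}
\end{lemma}

\section{Main Results}

\subsection{Global Model Identification}

\begin{theorem}[Sharp Identifiability Threshold]\label{thm:threshold}
Suppose Assumptions~\ref{as:support} and~\ref{as:generic} hold, and fix $\eps\in(0,1)$. As $k\to\infty$, the following hold uniformly over $1\le s_A,s_B<d\le k$.
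\begin{enumerate}
\item[(i)] If $n\ge(1+\eps)n^*(s_A)$ and $m\ge(1+\eps)n^*(s_B)$, then $(A,S,B)$ is identifiable with probability $1-o(1)$.
\item[(ii)] If $n\le(1-\eps)n^*(s_A)$ or $m\le(1-\eps)n^*(s_B)$, then $(A,S,B)$ is identifiable with probability $o(1)$.
\end{enumerate}
If instead $\max(s_A,s_B)\ge d$, then $(A,S,B)$ is never identifiable.
\end{theorem}

\paragraph{Proof Sketch:}
Each sample imposes $d-s$ linear conditions on a flex. We show that they are, in expectation, at least as strong as the conditions from a much sparser sample observed with probability $q$. For sparse samples the problem separates by coordinates, and $qn$ slightly above $k$ removes nearly all flexes. Expansion of the supports removes the rest. Rigidity then forces any competing factorisation to have the same tangent space as the true one, and this space determines the atoms. Part (ii) follows from parameter counting and from unused atoms. Appendix~\ref{app:threshold} completes the argument.

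\paragraph{Remarks:}
If $\log k\le s=o(d)$, then $n^*(s)=(1+o(1))k$. In this range, a relation matrix only slightly larger than $S$ determines all three factors. At the other extreme, $s=d-1$ is still identifiable from $(1+\eps)k(d-1)$ samples once $d-1\ge\sqrt{\log k}$.

The proof also shows that $n^*(s)$ is the threshold for uniqueness of $Y=XD$ with a generic dictionary. For $d=\alpha k$ and $s=\theta k$ with fixed $0<\theta<\alpha\le 1$, it gives $n^*(s)/k\to\alpha/(\alpha-\theta)$. This is the value predicted by \citet{Krz13} and \citet{Sak13}, obtained here for supports of fixed size.

Theorem~\ref{thm:threshold} does not provide an efficient algorithm. It also leaves out discrete coefficients and non-generic singular matrices $S$. Both are allowed in the next theorem.

\subsection{Algorithmic Recovery}

\begin{theorem}[Recovery from $O(k\log k)$ Samples]\label{thm:recovery}
Suppose Assumptions~\ref{as:support}, \ref{as:bounded} and~\ref{as:rip} hold. With probability at least $1-2p$, for $p$ in Eq.~(\ref{eq:p}), the following is true. Take any initial dictionaries whose rows are, up to sign and permutation, within $\rho_A$ and $\rho_B$ of their respective targets. Then Algorithm~\ref{alg} finds all supports exactly, and there are monomial matrices $P,Q$ such that for every $T\ge1$,
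\[
\frac{\|\hat AP-A\|_F}{\|A\|_F}\le\left(\frac23\right)^T,\quad
\frac{\|\hat BQ-B\|_F}{\|B\|_F}\le\left(\frac23\right)^T,\quad
\frac{\|P^{-1}\hat SQ^{-T}-S\|_F}{\|S\|_F}\le\sqrt k\left(\frac23\right)^T.
\]
\end{theorem}

\paragraph{Proof Sketch:}
A dictionary error $M$ affects the coefficients of sample $i$ only through the projection of $A_iM$ onto the span of the active atoms. Lemma~\ref{lem:cond}(c) shows that these projections retain at most about half of the error, for all $M$ at once. The dictionary update inherits this contraction, so fresh samples are unnecessary. The details are in Appendix~\ref{app:recovery}.

\paragraph{Remarks:}
We check that the hypotheses of \citet{Mu26} imply ours, using the constants $\theta_i$ of that paper. It assumes that the sparsity times the coherence is at most $0.05$, which gives $\delta_{2s}\le0.1$ by Gershgorin's theorem. Its other sparsity condition implies $s^4\le\theta_{13}k$ with $\theta_{13}\le0.18/42^2$, so $s\le k/20$. Its initial error is at most $\min\{\theta_{10}/s,\theta_{12}/s^{3/2}\}$, where $\theta_{10}\le a_{\min}l_s/(17.2a_{\max}u_s)$ and $\theta_{12}\le1/136$. This is below the radius in Eq.~(\ref{eq:rho}).

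Assumption~\ref{as:rip} is much weaker than those conditions. It allows $s=\lfloor k/20\rfloor$ for orthogonal $S$, and $s$ of order $d/\log(ek/d)$ when $S$ is a random orthogonal projection of rank $d$ \citep{Bar08}. For bounded $s$, the order $k\log k$ is optimal, since otherwise some atom is unused. Our contraction factor is the constant $2/3$, whereas the factor in \citet{Mu26} can be smaller when $s\ll k^{1/4}$.

\section{Conclusion and Future Works}

To leading order, only two obstacles limit the identifiability of a generic sparse tri-factorisation with random supports. There may be fewer observations than parameters, or some latent component may be unused. Once both are cleared by a factor $1+\eps$, the factors are unique. Under restricted isometry, local recovery needs at most a logarithmic factor more samples.

Two questions remain open. The first is whether Theorem~\ref{thm:threshold} holds for every $S$ in which any $d$ rows, and any $d$ columns, are independent. The second is for which sparsity levels an efficient algorithm can reach $n^*(s)$ without initialisation.

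\appendix

\section{Used Existing Results}

\begin{lemma}[Derivations; {\citealp[Chapter VIII, Section 5]{Lan02}}]\label{lem:der}
If $t_1,\dots,t_r$ are generic and $u_1,\dots,u_r\in\R$, there is an additive map $\partial:\R\to\R$ with $\partial(xy)=x\,\partial y+y\,\partial x$ and $\partial t_i=u_i$ for all $i$.
\end{lemma}

Such a map is called a derivation. We apply it to matrices entrywise. It maps zero entries to zero.

\begin{lemma}[Matrix Chernoff Bounds; \citealp{Tro12}]\label{lem:chernoff}
Let $Z$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $b$. If the eigenvalues of $\E Z$ lie in $[\mu_-,\mu_+]$ and $0<t<1$, then
\[
\Pr\big(\lambda_{\min}(Z)\le(1-t)\mu_-\big)\le re^{-t^2\mu_-/(2b)},\qquad
\Pr\big(\lambda_{\max}(Z)\ge(1+t)\mu_+\big)\le re^{-t^2\mu_+/(3b)}.
\]
\end{lemma}

\begin{lemma}[Stable Sparse Recovery; \citealp{Can08}]\label{lem:candes}
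Suppose $\delta_{2s}(U)\le0.2$, the vector $x$ has at most $s$ nonzero entries, and $\|y-xU\|\le\tau$. Every minimiser $z$ of $\|z\|_1$ subject to $\|y-zU\|\le\tau$ satisfies $\|z-x\|\le8.5\tau$.
\end{lemma}

\paragraph{Specialisation:}
A matrix whose entries are integer polynomials attains its largest rank at every generic point. The space $K$ is isomorphic to the kernel of
\begin{equation}\label{eq:jacobian}
(N,M)\mapsto ND+XM,\qquad \supp N_i\subseteq E_i.
\end{equation}
Hence the defect of a generic pair depends only on the supports and on $d$. Furthermore, $\dim K$ cannot decrease if we keep the sets $E_i$ and substitute other values for the entries of $X$ on them and for $D$, provided the atoms in each $E_i$ stay independent. This remains true when prescribed rows of $M$ are required to vanish.

\section{Proofs of Key Matrix Properties}\label{app:properties}

\subsection{Proof of Lemma~\ref{lem:criterion}}

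\begin{proof}
If $Xz^T=0$ with $z\ne0$, then $z^Tv$ is a flex for every $v\in\R^d$. Since $d\ge2$, this contradicts rigidity. So $X$ has full column rank.

Let $Y=XD=X'D'$. If a row of $D'$ is zero, replace it by a nonzero vector and replace the corresponding column of $X'$ by zero. The conclusion $X'=XP$ excludes zero columns, so it suffices to treat $D'$ without zero rows. Define $E_i'$, $V_i'$ and $K'$ from $(X',D')$. Then $\dim V_i'\le s$ and $\dim K'\ge k$.

\emph{Step 1: the tangent spaces agree.}
Let $\mathcal T$ be the image of the map in Eq.~(\ref{eq:jacobian}), and let $\mathcal T'$ be the corresponding image for $(X',D')$. The map $((v_i)_i,M)\mapsto(v_i+X_i'M)_i$ sends $\prod_iV_i'\times\R^{k\times d}$ onto $\mathcal T'$, with kernel isomorphic to $K'$. Therefore
\begin{equation}\label{eq:dim}
\dim\mathcal T'=\sum_i\dim V_i'+kd-\dim K'\le ns+kd-k=\dim\mathcal T,
\end{equation}
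where the last equality is rigidity. By Lemma~\ref{lem:der}, for each $(N,M)$ there is a derivation with $\partial X=N$ and $\partial D=M$. It satisfies
\begin{equation}\label{eq:der}
ND+XM=\partial Y=(\partial X')D'+X'\partial D'\in\mathcal T'.
\end{equation}
Thus $\mathcal T\subseteq\mathcal T'$, and equality holds in Eq.~(\ref{eq:dim}). It follows that $\mathcal T=\mathcal T'$, that $\dim V_i'=s$ for all $i$, and that all flexes of $(X',D')$ are trivial.

\emph{Step 2: the spans agree.}
Let $v\in V_i'$. The matrix with $i$-th row $v$ and all other rows zero lies in $\mathcal T'=\mathcal T$, so it equals some $ND+XM$. Then $M$ is a flex of the pair with row $i$ deleted. By redundant rigidity $M$ is trivial, and so $v\in V_i$. Both spaces have dimension $s$, so $V_i'=V_i$.

\emph{Step 3: each true atom has one representation.}
Fix $j$. The set $I_j$ is non-empty because $X$ has full column rank. For $i\in I_j$, write
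\begin{equation}\label{eq:rep}
D_j=\sum_{l\in E_i'}c_{il}D_l',
\end{equation}
and put $c_{il}=0$ for $l\notin E_i'$. We claim that $c_{il}$ does not depend on $i\in I_j$. If $d=k$, then $Y$ has rank $k$, so $D'$ is invertible and the claim holds.

Otherwise, fix $l$. For each $a\in[d]$, the matrix $X'e_l^Te_a$ lies in $\mathcal T'=\mathcal T$, so it equals $\partial_aY$ for some derivation $\partial_a$. By Eq.~(\ref{eq:der}), $\partial_aD'-e_l^Te_a$ is a flex of $(X',D')$, and is therefore trivial. Applying $\partial_a$ to Eq.~(\ref{eq:rep}) gives
\[
\partial_aD_j-c_{il}e_a\in V_i'=V_i\qquad\text{for all }i\in I_j.
\]
Hence the linear map $\omega\mapsto(\langle\omega,\partial_aD_j\rangle)_{a\in[d]}$ acts on $V_i^\perp\ne\{0\}$ as the scalar $c_{il}$. Since $j$ is linked, this map preserves $H_j$ and all these scalars coincide. This proves the claim.

\emph{Step 4: the factors agree.}
Choose $l$ with $c_{il}\ne0$. By Step 3, $D_l'\in V_i$ for all $i\in I_j$. So $e_j^TD_l'$ is a flex of $(X,D)$, and $D_l'\in\langle D_j\rangle$. The $k$ lines $\langle D_j\rangle$ are distinct, which gives $D'=P^{-1}D$ with $P$ monomial.

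Row $i$ of $X'P^{-1}$ is supported on atoms lying in $V_i$. These are exactly the atoms of $E_i$, because any $s+1$ atoms are independent. The identity $X'P^{-1}D=XD$ now gives $X'P^{-1}=X$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:span}}

\begin{proof}
(a) Generate $E$ by choosing a uniform $d$-set $O\supseteq J$ and deleting a uniform $(d-s)$-subset of $O\setminus J$. The atoms of $O\setminus J$ form a basis of $\R^d/V(J)$. In this basis, an echelon form of $W/V(J)$ has $\dim(W/V(J))$ pivot coordinates. Passing to the quotient by $V(E)$ keeps exactly the deleted coordinates, so the image of $W$ has dimension at least the number of deleted pivots. Each pivot is deleted with probability $(d-s)/(d-|J|)\ge q$.

(b) The probability is zero if $w\ge s$, so assume $1\le w\le s-1$. Draw the atoms of $E\setminus J$ one at a time. When $t$ atoms are present, let $U_t$ be their span and put $w_t=\dim((W+U_t)/U_t)$. Then $w_1=w$, and the event in question is $w_s=0$. The next draw lowers $w_t$ by one if it lies in $W+U_t$, and leaves it unchanged otherwise.

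If $t+w_t>s$, the event is already impossible. Otherwise $W+U_t$ has dimension $t+w_t<d$, so it contains at most $w_t$ undrawn atoms. By backward induction on $t$, the conditional probability of the event is at most the probability that the remaining draws include $w_t$ prescribed atoms. Using $k\ge d+1$ and $s\le d-1$, we obtain
\[
\Pr\big(W\subseteq V(E)\big)\le\prod_{t=1}^w\frac{s-t}{k-t}
\le\frac{s-1}{d}\prod_{t=2}^w\frac{d-1-t}{d-t}
=\frac{s-1}{d-2}\cdot\frac{d-1-w}{d}.
\]
The bound follows from $(s-1)/(d-2)\le s/(d-1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:defect}}

The defect does not depend on the generic values chosen. In this proof and the next, we therefore fix an $n\times k$ array that is generic jointly with $D$, and obtain $X$ by restricting its rows to the supports.

\begin{proof}
Put $\eta=\eps/12$ and $L=\max\{1,\lfloor\sqrt{\eta s}/2\rfloor\}$. Then $L\ge\sqrt{\eta s}/4$, and either $L=1$ or $4L^2\le\eta d$. For large $k$, also $L\le2\eta k\le k/2$.

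\emph{Step 1: thinning.}
Generate $E_i$ by choosing a uniform $L$-set $J_i$ and extending it uniformly. Let $x_i$ be the restriction of $X_i$ to $J_i$. By specialisation, $\dim K$ is at most the dimension of the solution space of the constraints $x_iM\in V(E_i)$.

Condition on all the sets $J_i$, and replace these constraints one at a time. Independently with probability $q$, row $i$ is \emph{retained} and imposes $x_iM\in V(J_i)$. Otherwise it imposes nothing. To compare the two versions, condition on the other constraints, call their solution space $K_0$, and put $W=x_iK_0+V(J_i)$. The old constraint lowers the dimension by $\dim((W+V(E_i))/V(E_i))$. The new one lowers it by $q\dim(W/V(J_i))$ in expectation. By Lemma~\ref{lem:span}(a), no replacement decreases the expected dimension. It thus suffices to bound the expected defect of the retained rows, with supports $J_i$.

\emph{Step 2: separation by coordinates.}
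Colour $[k]$ with $d$ colours, using each at most $2k/d$ times. Discard the rows in which $J_i$ repeats a colour, and specialise every atom of colour $a$ to $e_a$. Neither operation lowers the defect.

Call a row \emph{$a$-useful} if it is retained and the colours of $J_i$ are distinct and different from $a$. The constraints now say that $x_i$ annihilates column $a$ of $M$ whenever row $i$ is $a$-useful. Let $Z_t^{(a)}$ be the dimension of the space of vectors in $\R^k$ that vanish on colour $a$ and are orthogonal to the $a$-useful rows among $x_1,\dots,x_t$. The entries $M_{ja}$ with $j$ of colour $a$ are unconstrained, and there are $k$ of them in total. The specialised defect is therefore $\sum_aZ_n^{(a)}$.

\emph{Step 3: one coordinate.}
Fix $a$ and omit it from the notation. Given the first $t$ rows, choose a set $U$ of $Z_t$ coordinates, none of which vanishes identically on the current space. No element of $U$ has colour $a$. If the next row is useful and its support $J$ meets $U$, then $Z_{t+1}=Z_t-1$. This holds because its entries are algebraically independent over the field generated by the earlier rows.

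Put $y=LZ_t/k$. The set $J$ meets $U$ with probability at least $1-e^{-y}$. If $J$ is drawn sequentially, each draw has colour $a$ or repeats a colour with probability at most $L(2k/d)/(k/2)=4L/d$. For $L\ge2$, the colour condition therefore fails with probability at most $\eta$, both unconditionally and given $j\in J$ for any fixed $j\in U$. For $L=1$, it cannot fail when $J$ meets $U$. In both cases,
\[
\Pr(J\text{ meets }U\text{ and fails the colour condition})\le\eta\min\{1,y\}\le2\eta(1-e^{-y}).
\]
So $Z_t$ drops with probability at least $q(1-2\eta)(1-e^{-y})$.

Let $\phi_t=e^{LZ_t/k}-1$. A drop lowers $\phi_t$ by $e^y(1-e^{-L/k})\ge e^y(1-\eta)L/k$. Hence
\[
\E[\phi_{t+1}\mid\text{first $t$ rows}]\le\big(1-(1-3\eta)qL/k\big)\phi_t.
\]
We have $\phi_0\le e^L$ and $Z_n\le k\phi_n$. With $\beta=nq/k\ge1+\eps$, summing over $a$ gives
\[
\E\defect\le kd\exp\big(-L[(1-3\eta)\beta-1]\big)\le kd\exp(-\eps\beta L/4).
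\]
Finally, $q\ge1/s$ gives $\beta\ge(\log k)/s^2$. Therefore $\beta\sqrt s\ge\max\{\sqrt s,(\log k)/s^{3/2}\}$, and this maximum is at least $(\log k)^{1/4}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}

Both conclusions persist when rows are added, so we take $n=\lceil(1+\eps)n^*(s)\rceil\le3k^2$. We distinguish two ranges of $s$.

\subsubsection{The Case $s>\log^3k$}

\begin{proof}
Apply Lemma~\ref{lem:defect}, with $\eps/2$, to each set of $n-1$ rows. Redundant rigidity fails with probability at most $3k^4\exp(-c\log^{3/2}k)=o(1)$.

Now let $d<k$ and fix $j$. Let $W_t$ be the intersection of the $V_i$ with $i\in I_j$ and $i\le t$, starting from $W_0=\R^d$. Each support contains $j$ with probability $s/k$. Lemma~\ref{lem:span}(a) with $J=\{j\}$ gives $\E(\dim W_t-1)\le d(1-qs/k)^t$. Since $nq\ge k$, the first $\lfloor n/2\rfloor$ rows give $W_t=\langle D_j\rangle$, except with probability $de^{-s/3}$. The corresponding spaces $V_i^\perp$ then span $H_j$.

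From this point on, consider the algebra of endomorphisms of $H_j$ that act as a scalar on each $V_i^\perp$ seen so far with $i\in I_j$. It contains the identity, and it is diagonal in a basis selected from these spaces. It is therefore spanned by complementary projections $\Pi_1,\dots,\Pi_h$, whose ranks $w_1,\dots,w_h\ge1$ sum to $d-1$.

Let $E\ni j$ be a new support. The map $\sum_u\psi_u\Pi_u$ acts as a scalar on $V(E)^\perp$ exactly when $\psi_u$ is constant over the indices $u$ for which $\Pi_u$ does not annihilate $V(E)^\perp$. So the new dimension $h'$ of the algebra satisfies
\[
h'-1=\#\{u:(\ker\Pi_u)^\perp\subseteq V(E)\}.
\]
Here the orthogonal complement is taken in $\R^d$. It contains $D_j$ and has dimension $w_u+1$. By Lemma~\ref{lem:span}(b),
\[
\E[h'-1\mid j\in E]\le\frac sd\sum_u\left(1-\frac{w_u}{d-1}\right)=\frac sd(h-1).
\]
As $1-s/d\ge q/2$, each row multiplies $\E(h-1)$ by at most $1-qs/(2k)$. The remaining rows thus give $h=1$, except with probability $de^{-s/4}$. A union bound over $j$ completes this case.
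\end{proof}

\subsubsection{The Case $s\le\log^3k$}

\begin{proof}
Put $\lambda=ns/k$ and $r=\lceil1/q\rceil+1$. Then $(1+\eps)\log k\le\lambda\le3\log^6k$. Since $1/q\le s$ and $1/q\le n/k$, we have $r\le\sqrt\lambda+2=o(\lambda)$. We first show that two properties hold with probability $1-o(1)$.
\begin{enumerate}
\item[(P1)] For every $j$, any $r$ of the spaces $V_i$, $i\in I_j$, intersect in $\langle D_j\rangle$.
\item[(P2)] Every non-empty $U\subseteq[k]$ with $|U|\le k/\log k$ meets more than $2r|U|$ supports.
\end{enumerate}

\emph{Proof of (P1).}
Say that two rows of $I_j$ overlap if their supports share an atom other than $j$. Given that both contain $j$, this has probability at most $s^2/k$. Some $I_j$ contains two different overlapping pairs with probability at most $k(\lambda^3+\lambda^4)(s^2/k)^2=o(1)$.

Otherwise, any $r$ rows of $I_j$ include $\lceil1/q\rceil$ whose sets $E_i\setminus\{j\}$ are disjoint. Specialise $D_j$ to $e_d$, and the atoms of each such set to $s-1$ distinct vectors among $e_1,\dots,e_{d-1}$. Each set omits $d-s$ of these vectors. Since $\lceil1/q\rceil(d-s)\ge d-1$, we can arrange that every vector is omitted by some set. The specialised intersection is then a line. The intersection is isomorphic to the kernel of $(v,(z_i)_i)\mapsto(v-z_iD)_i$ with $\supp z_i\subseteq E_i$, so the generic intersection is no larger.

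\emph{Proof of (P2).}
Let $u=|U|$ and $\gamma=\eps/10$. The number $Z$ of supports meeting $U$ is binomial with mean $\mu\ge n(1-e^{-us/k})$. Markov's inequality for $\gamma^Z$ gives
\[
\Pr(Z\le2ru)\le\gamma^{-2ru}e^{-(1-\gamma)\mu}.
\]
If $u\le\gamma k/s$, then $\mu\ge(1-\gamma)\lambda u$. Since $r=o(\lambda)$ and $(1-\gamma)^2(1+\eps)\ge1+3\eps/5$, the bound is at most $k^{-(1+\eps/2)u}$ for large $k$. Its sum over these sets is $o(1)$. If $\gamma k/s<u\le k/\log k$, then $\mu\ge\gamma n/2$ and $ru\le3k/(q\log k)=o(n)$. The bound is then $e^{-\Omega(n)}$, while there are only $e^{o(k)}$ such sets and $n\ge k$.

\emph{All atoms are linked.}
By (P2), $|I_j|>2r$. By (P1), any $r$ of the spaces $V_i^\perp$, $i\in I_j$, span $H_j$. Let an endomorphism $\Psi$ act on them as scalars $\psi_i$, and let $\psi$ be one of these values. If $r$ of the scalars differed from $\psi$, then $\Psi-\psi I$ would be onto $H_j$ and also have a nonzero kernel, which is impossible. So at least $r$ of them equal $\psi$, and $\Psi=\psi I$.

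\emph{Reduction of the dimension.}
Let $d'=\lceil\log^4k\rceil$ and suppose $d>d'$. Restricting $D$ and a flex $M$ to any $d'$ columns gives a generic dictionary and one of its flexes. Rigidity in dimension $d'$ therefore makes all $2\times2$ minors of the two rows $D_j,M_j$ vanish, and so implies rigidity in dimension $d$. Replacing $d$ by $d'$ multiplies $n^*(s)$ by at most $(1-1/\log k)^{-1}$. After halving $\eps$ and redefining $q,n,\lambda,r$ accordingly, it suffices to prove redundant rigidity when $d\le d'$.

\emph{Few atoms can move.}
By Lemma~\ref{lem:defect} and Markov's inequality, the first $\lceil(1+\eps/2)n^*(s)\rceil$ rows have defect at most $k/\log^2k$ with probability $1-o(1)$. Condition on such rows, and fix an index $i\in[n]$ to be deleted. The deletion raises the defect by at most $d$, so it is at most $2k/\log^2k$. Add the remaining rows other than $i$ one at a time. There are at least $\eps k/(3q)$ of them.

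Call $j$ \emph{loose} if some current flex $M$ has $M_j\notin\langle D_j\rangle$. Such an $M$ can be chosen over the field generated by $D$ and the current rows. Generate the next support by choosing a uniform atom $j$ and then a uniform $s$-set $E\ni j$. If $j$ is loose, Lemma~\ref{lem:span}(a) with $W=\operatorname{span}\{D_j,M_j\}$ gives $M_j\notin V(E)$ with probability at least $q$. The new generic row $x$ then has $xM\notin V(E)$, and the defect drops.

Thus, while more than $k/\log k$ atoms are loose, each row lowers the defect with conditional probability at least $q/\log k$. The loose set only shrinks. The probability that it still exceeds $k/\log k$ at the end is therefore at most the probability that a binomial variable of mean at least $\eps k/(3\log k)$ is at most $2k/\log^2k$. This is $e^{-\Omega(k/\log k)}$. By a union bound, with probability $1-o(1)$ every one-row deletion leaves at most $k/\log k$ loose atoms.

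\emph{No atom can move.}
Assume this event, (P1) and (P2). Delete any row, and let $U$ be the loose set. Every flex is the sum of a trivial flex and a flex vanishing outside $U$. By (P2) and Hall's theorem, we can assign to each $j\in U$ its own $r$ remaining rows from $I_j$. Specialise those rows of $X$ to $e_j$, and all unassigned rows to zero, keeping the spaces $V_i$. By (P1), the specialised constraints force $M_j\in\langle D_j\rangle$ for $j\in U$. So the flexes vanishing outside $U$ form a space of dimension at most $|U|$, and all of them are trivial.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cond}}

\begin{proof}
We have $\E A_i^TA_i=(\sigma_A^2s/k)I$ and $\|A_i\|^2\le sa_{\max}^2$. Lemma~\ref{lem:chernoff}, in its matrix and scalar forms, gives (b). In the same way, the eigenvalues of $B^TB$ lie within $1\%$ of $\sigma_B^2ms_B/k$. The failure probabilities are of the form in Eq.~(\ref{eq:p}). Condition on such a matrix $B$.

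Let $\bar S$ be $S$ with normalised rows. Then $zD=z'\bar SB^T$, where $z_j'=z_j/\|\bar S_jB^T\|$. For nonzero $z$ with at most $2s$ nonzero entries, it follows that
\[
0.882\le\frac{0.9\cdot0.99}{1.01}\le\frac{\|zD\|^2}{\|z\|^2}\le\frac{1.1\cdot1.01}{0.99}\le1.123.
\]
Also, $\max g_j/\min g_j\le\sqrt{1.01/0.99}\,u_s/l_s$. This proves (a).

Partition $[k]$ into $\lceil k/s\rceil$ sets of size at most $s$. Each resulting block of $DD^T-I$ has norm at most $0.123$. Since $s\le k/20$,
\[
\frac sk\|D\|^2\le\frac sk\big(1+0.123\lceil k/s\rceil\big)\le0.18.
\]
Write $E_i=\supp A_i$. If $M_j\perp D_j$ and $j\in E_i$, then $\|M_j\Pi_i\|^2\le0.882^{-1}\sum_{l\in E_i\setminus\{j\}}\langle M_j,D_l\rangle^2$. The coefficients are independent and centred, so
\begin{align*}
\E\|A_iM\Pi_i\|^2&=\frac{\sigma_A^2s}{k}\sum_j\E\big[\|M_j\Pi_i\|^2\mid j\in E_i\big]\\
&\le\frac{\sigma_A^2s}{k}\cdot\frac{s-1}{k-1}\cdot\frac{\|D\|^2}{0.882}\|M\|_F^2
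\le0.21\,\frac{\sigma_A^2s}{k}\|M\|_F^2.
\end{align*}
Projecting the rows of $M$ onto the row space of $D$ preserves these quadratic forms and the relations $M_j\perp D_j$, and does not increase $\|M\|_F$. We may therefore work in a space of dimension at most $k^2$. The $n$ forms are independent, positive semidefinite and of norm at most $sa_{\max}^2$. Lemma~\ref{lem:chernoff} with $\mu_+=0.21\sigma_A^2\lambda$ and $t=1/6$ proves (c), again with a failure probability of the form in Eq.~(\ref{eq:p}).
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}
The fields $\mathbb Q(D)$ and $\mathbb Q(F)$ are countable, and the coefficients have densities. So the pairs $(A,D)$ and $(B,F)$ are almost surely generic.

\emph{Sufficiency.}
By Lemma~\ref{lem:rigid}, both pairs satisfy Lemma~\ref{lem:criterion} with probability $1-o(1)$. In particular, $A$ and $B$ have full column rank, and $C(BF)^T$ has a right inverse $H$. If $R=A'S'B'^T$, then
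\[
AD=RH=A'(S'B'^TH).
\]
Lemma~\ref{lem:criterion} gives $A'=AP$. By symmetry, $B'=BQ$. Cancelling $A$ and $B$ gives $S=PS'Q^T$. This proves (i).

\emph{Rank deficiency.}
The matrix $S$ has no zero row, and neither does any $P^{-1}SQ^{-T}$. If $Az^T=0$ with $z_j=1$, then $S'=S-z^TS_j$ has a zero row and $AS'=AS$. So identifiability fails unless $A$ has full column rank. The same holds for $B$. By symmetry, we prove the remaining claims for the side of $A$ only, and write $s=s_A$.

\emph{Too few equations.}
Suppose $n(d-s)<k(d-1)$ and $B$ has full column rank. Consider the map $(A',D')\mapsto A'D'$ on matrices $A'$ with the supports of $A$. Its Jacobian has maximal rank at the generic point $(A,D)$, and hence constant rank nearby. The fibre through this point is locally a manifold of dimension at least $ns+kd-nd>k$. The pairs $(AP,P^{-1}D)$ form finitely many $k$-parameter families, so the fibre contains some other pair $(A',D')$.

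Then $(A',D'CF^T,B)$ is an admissible factorisation of $R$. If it were equivalent to $(A,S,B)$, we would have $Q=I$, $A'=AP$ and $D'=P^{-1}D$, a contradiction. This proves (ii) when $n^*(s)=k/q$.

\emph{Unused atoms.}
Suppose $n^*(s)=k\log k/s$, so that $s\le\log k$, and let $n\le(1-\eps)n^*(s)$. The expected number of zero columns of $A$ is $k(1-s/k)^n\ge k^{\eps/2}$ for large $k$. The events that two given columns are zero are negatively correlated, since a support misses both with probability
\[
\frac{(k-s)(k-s-1)}{k(k-1)}\le\left(1-\frac sk\right)^2.
\]
By Chebyshev's inequality, $A$ has a zero column with probability at least $1-k^{-\eps/2}$. This completes (ii).

\emph{Sparsity at least $d$.}
Let $s\ge d$. If $d<k$, write $AS=A'S'$, where the first $d$ rows of $S'$ are a basis of the row space of $S$, the other rows are zero, and $A'$ is supported on its first $d$ columns. This factorisation is admissible, and it is not equivalent to the true one because $S'$ has a zero row. If $d=k$ and $A$ has full column rank, use $(AH,H^{-1}S,B)$ for any invertible $H$ that is not monomial.
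\end{proof}

\section{Proof of Theorem~\ref{thm:recovery}}\label{app:recovery}

\begin{proof}
We work on the event of Lemma~\ref{lem:cond} and its counterpart for $R^T$. The rest of the argument is deterministic, so the initial dictionaries may depend on the data. We treat $A$ in the notation of that lemma, and put $\rho=\rho_A$, $E_i=\supp A_i$ and $\nu=\sigma_A\sqrt\lambda$. After relabelling and changing signs of the initial atoms, $\|D_j^0-D_j\|\le\rho$ for all $j$.

\emph{Step 1: the supports.}
Write $R_i=X_iD$, where $X_{ij}=A_{ij}g_j$. Any $2s$ rows of $D^0-D$ have norm at most $\sqrt{2s}\rho\le0.0142$, so Lemma~\ref{lem:cond}(a) gives $\delta_{2s}(D^0)\le0.2$. It also gives
\[
\|R_i-X_iD^0\|\le\sqrt s\,\rho\|X_i\|\le1.1\sqrt s\,\rho\|R_i\|.
\]
By Lemma~\ref{lem:candes} and Eq.~(\ref{eq:rho}), the minimiser $z$ satisfies
\[
\|z-X_i\|\le8.5\cdot1.1\cdot1.06\,s\rho\,a_{\max}\max_jg_j\le0.67\,a_{\min}\min_jg_j.
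\]
If $|z_l|\ge|z_j|$ for some $l\notin E_i$ and $j\in E_i$, then $\|z-X_i\|\ge|X_{ij}|/\sqrt2$, which exceeds this bound. Hence $\hat E_i=E_i$.

\emph{Step 2: bounds valid in every iteration.}
Put $D_j^*=D_j/\langle D_j,D_j^0\rangle$, $\gamma_j=g_j\langle D_j,D_j^0\rangle$ and $\Gamma=\operatorname{diag}(\gamma_j)$, so that $G=\Gamma D^*$. The angle between $D_j$ and $D_j^0$ has sine at most $\rho$ and cosine at least $1-\rho^2/2$. Hence $D_j^*\in\mathcal C_j$ and $\gamma_{\max}/\gamma_{\min}\le1.011u_s/l_s$.

The current dictionary has $\hat D_j\in\mathcal C_j$, so $\|\hat D_j-D_j^*\|\le2.02\rho$. For $z$ supported on $E_i$, we obtain
\begin{equation}\label{eq:local}
\|zD^*\|\ge0.939\|z\|,\qquad\|z(\hat D-D^*)\|\le0.0202\|z\|,\qquad\|z\hat D\|\ge0.918\|z\|.
\end{equation}
Let $\hat\Pi_i$ project onto the span of the rows of $\hat D$ indexed by $E_i$. The ranges of $\hat\Pi_i$ and $\Pi_i$ have equal dimension, so Eq.~(\ref{eq:local}) gives $\|\hat\Pi_i-\Pi_i\|\le0.0202/0.939\le0.022$.

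Put $\hat G=\Gamma\hat D$ and $M=\hat G-G$. For the coefficients $\hat X$ computed from $\hat D$, put $\tilde A=\hat X\Gamma^{-1}$ and $N=\tilde A-A$. Least squares gives $\tilde A_i\hat G=A_iG\hat\Pi_i$, that is,
\begin{equation}\label{eq:N}
N_i\hat G=-A_iM\hat\Pi_i.
\end{equation}
By Eqs.~(\ref{eq:rho}), (\ref{eq:local}) and (\ref{eq:N}),
\[
\|N_i\|\le\frac{2.02\,s\rho\,a_{\max}\gamma_{\max}}{0.918\,\gamma_{\min}}\le0.15\,a_{\min}\le0.15\,\sigma_A.
\]
For any $v$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:cond}(b) give
\[
\|Nv^T\|^2\le\sum_i\|N_i\|^2\sum_{j\in E_i}v_j^2\le1.01\lambda\,(0.15\sigma_A)^2\|v\|^2.
\]
Therefore $\|N\|\le0.151\nu$ and $\sigma_{\min}(\tilde A)\ge0.84\nu$.

\emph{Step 3: contraction.}
Let $M^\perp$ be obtained by projecting each $M_j$ onto $D_j^\perp$. Since $M_j\perp D_j^0$, we have $|\langle M_j,D_j\rangle|\le\rho\|M_j\|$, and so $\|M-M^\perp\|_F\le0.01\|M\|_F$. By Eq.~(\ref{eq:N}) and parts (b) and (c) of Lemma~\ref{lem:cond},
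\begin{equation}\label{eq:NG}
\|N\hat G\|_F\le\Big(\sum_i\|A_iM^\perp\Pi_i\|^2\Big)^{1/2}+(0.01+0.022)\|A\|\,\|M\|_F\le0.533\,\nu\|M\|_F.
\end{equation}
Eq.~(\ref{eq:local}) also gives $\|NG\|_F\le1.023\|N\hat G\|_F$. Before projection, the updated dictionary satisfies
\[
\Gamma\hat X^\dagger R=\tilde A^\dagger AG=G-\tilde A^\dagger NG.
\]
Each $\mathcal C_j$ is convex and contains $D_j^*$, so the projection does not increase the error of any row. The next error therefore satisfies
\[
\|M^{\mathrm{new}}\|_F\le\frac{1.023\cdot0.533}{0.84}\|M\|_F\le\frac23\|M\|_F.
\]

\emph{Step 4: the three factors.}
Initially, $\|M\|_F\le1.01\rho\sqrt k\,\gamma_{\max}$. In iteration $T$, Eqs.~(\ref{eq:local}) and (\ref{eq:NG}) together with $\rho u_s/l_s\le1/15$ give
\[
\|N\|_F\le\frac{0.533\,\nu}{0.918\,\gamma_{\min}}\left(\frac23\right)^{T-1}1.01\rho\sqrt k\,\gamma_{\max}\le0.06\,\nu\sqrt k\left(\frac23\right)^T.
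\]
Since $\|A\|_F\ge0.99\nu\sqrt k$, this proves the bound for $A$. Here $P$ is $\Gamma^{-1}$ composed with the initial signed permutation. The bound for $B$ follows by symmetry, with $\tilde B=\hat BQ$.

Finally, put $\Delta_A=\tilde A^\dagger(\tilde A-A)$ and $\Delta_B=\tilde B^\dagger(\tilde B-B)$. By Step 2 and the last display, both have spectral norm at most $\min\{0.18,\ 0.072\sqrt k(2/3)^T\}$. Expanding
\[
P^{-1}\hat SQ^{-T}=\tilde A^\dagger R(\tilde B^\dagger)^T=(I-\Delta_A)S(I-\Delta_B)^T
\]
gives the bound for $S$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2016)]{Aga16}
A.~Agarwal, A.~Anandkumar, P.~Jain and P.~Netrapalli. Learning sparsely used overcomplete dictionaries via alternating minimization. \emph{SIAM J. Optim.}, 26, 2016.

\bibitem[Aharon et~al.(2006)]{Aha06}
M.~Aharon, M.~Elad and A.~M. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. \emph{Linear Algebra Appl.}, 416, 2006.

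\bibitem[Arora et~al.(2015)]{Aro15}
S.~Arora, R.~Ge, T.~Ma and A.~Moitra. Simple, efficient, and neural algorithms for sparse coding. In \emph{COLT}, 2015.

\bibitem[Baraniuk et~al.(2008)]{Bar08}
R.~Baraniuk, M.~Davenport, R.~DeVore and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.}, 28, 2008.

\bibitem[Cand\`es(2008)]{Can08}
E.~J. Cand\`es. The restricted isometry property and its implications for compressed sensing. \emph{C. R. Math.}, 346, 2008.

\bibitem[Chatterji and Bartlett(2017)]{Cha17}
N.~S. Chatterji and P.~L. Bartlett. Alternating minimization for dictionary learning: local convergence guarantees. arXiv:1711.03634, 2017.

\bibitem[Chiantini and Ottaviani(2012)]{Chi12}
L.~Chiantini and G.~Ottaviani. On generic identifiability of 3-tensors of small rank. \emph{SIAM J. Matrix Anal. Appl.}, 33, 2012.

\bibitem[Cohen and Gillis(2019)]{Coh19}
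J.~E. Cohen and N.~Gillis. Identifiability of complete dictionary learning. \emph{SIAM J. Math. Data Sci.}, 1, 2019.

\bibitem[Connelly(2005)]{Con05}
R.~Connelly. Generic global rigidity. \emph{Discrete Comput. Geom.}, 33, 2005.

\bibitem[Gortler et~al.(2019)]{Gor19}
S.~J. Gortler, L.~Theran and D.~P. Thurston. Generic unlabeled global rigidity. \emph{Forum Math. Sigma}, 7, 2019.

\bibitem[Hamaguchi and Tanigawa(2024)]{Ham24}
H.~Hamaguchi and S.~Tanigawa. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504, 2024.

\bibitem[Hendrickson(1992)]{Hen92}
B.~Hendrickson. Conditions for unique graph realizations. \emph{SIAM J. Comput.}, 21, 1992.

\bibitem[Hillar and Sommer(2015)]{Hil15}
C.~J. Hillar and F.~T. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? \emph{IEEE Trans. Inf. Theory}, 61, 2015.

\bibitem[Hu and Huang(2023)]{Hu23}
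J.~Hu and K.~Huang. Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. In \emph{NeurIPS}, 2023.

\bibitem[Krivelevich et~al.(2023)]{Kri23}
M.~Krivelevich, A.~Lew and P.~Michaeli. Rigid partitions: from high connectivity to random graphs. arXiv preprint, 2023.

\bibitem[Krzakala et~al.(2013)]{Krz13}
F.~Krzakala, M.~M\'ezard and L.~Zdeborov\'a. Phase diagram and approximate message passing for blind calibration and dictionary learning. arXiv:1301.5898, 2013.

\bibitem[Lang(2002)]{Lan02}
S.~Lang. \emph{Algebra}. Springer, revised third edition, 2002.

\bibitem[Lew et~al.(2023)]{Lew23}
A.~Lew, E.~Nevo, Y.~Peled and O.~E. Raz. Sharp threshold for rigidity of random graphs. \emph{Bull. Lond. Math. Soc.}, 55, 2023.

\bibitem[Liang et~al.(2022)]{Lia22}
G.~Liang, G.~Zhang, S.~Fattahi and R.~Y. Zhang. Simple alternating minimization provably solves complete dictionary learning. arXiv:2210.12816, 2022.

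\bibitem[Mu(2026)]{Mu26}
T.~Mu. Sparsity induced identifiability in matrix tri-factorisation. arXiv:2607.27507, 2026.

\bibitem[Rambhatla et~al.(2019)]{Ram19}
S.~Rambhatla, X.~Li and J.~Haupt. NOODL: provable online dictionary learning and sparse coding. In \emph{ICLR}, 2019.

\bibitem[Ruetz and Schnass(2023)]{Rue23}
S.~Ruetz and K.~Schnass. Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768, 2023.

\bibitem[Sakata and Kabashima(2013)]{Sak13}
A.~Sakata and Y.~Kabashima. Sample complexity of Bayesian optimal dictionary learning. In \emph{ISIT}, 2013.

\bibitem[Sitharam et~al.(2014)]{Sit14}
M.~Sitharam, M.~Tarifi and M.~Wang. An incidence geometry approach to dictionary learning. arXiv:1402.7344, 2014.

\bibitem[Spielman et~al.(2012)]{Spi12}
D.~A. Spielman, H.~Wang and J.~Wright. Exact recovery of sparsely-used dictionaries. In \emph{COLT}, 2012.

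\bibitem[Sun and Huang(2025)]{Sun25}
Y.~Sun and K.~Huang. Global identifiability of overcomplete dictionary learning via L1 and volume minimization. In \emph{ICLR}, 2025.

\bibitem[Tropp(2012)]{Tro12}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\end{thebibliography}
\end{document}
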